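# Lower Bounds for Robust Functional Linear Regression without a Kurtosis Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized M-estimators in functional linear regression attain the least squares prediction rate $n^{-2a/(2a+1)}$ when the projections of the predictor have bounded kurtosis. Here $a>1$ measures eigenvalue decay. We show that no moment condition on the norm of the predictor can replace the kurtosis condition. For each $q>4a+2$ we construct a fixed slope and a fixed predictor with $q$ finite moments. Under Gaussian errors least squares keeps its rate, while every root of an estimating equation with a bounded, odd, Lipschitz score is polynomially slower, whatever the smoothing parameter. Under Student errors of infinite variance, and for $q\ge8$, the rate is missed by the global minimizers of every nonrandom continuous loss that is nondecreasing in the absolute residual and convex near zero. For $q\ge12a+6$ both lower bounds are sharp up to logarithms, and a simple two-step estimator recovers the least squares rate under any symmetric error law.

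**Key words and phrases:** Lower bound, M-type smoothing splines, non-convex loss, reproducing kernel Hilbert space, unbounded predictor.

## 1 Introduction

The functional linear model relates a scalar response $Y$ to a centered random curve $X$ on a compact interval $\mathcal T$ by

$$Y=\int_{\mathcal T}X(t)\beta_0(t)\,dt+\varepsilon. \tag{1}$$

Suppose that $\beta_0$ lies in a reproducing kernel Hilbert space $\mathcal H$ and that $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$. A standard way to guard against outlying responses is to minimize over $\mathcal H$

$$\frac1n\sum_{i=1}^n\rho\left(\frac{y_i-\int_{\mathcal T}x_i\beta}{\hat\sigma}\right)+\lambda\|\beta\|_{\mathcal H}^2, \tag{2}$$

with a slowly growing loss $\rho$ and a scale $\hat\sigma$.

For the square loss, Yuan and Cai (2010) and Cai and Yuan (2012) obtained the minimax prediction rate $\tau_n=n^{-2a/(2a+1)}$, where $j^{-2a}$ is the decay of the eigenvalues of the covariance relative to $\mathcal H$. Using the pseudo data of Cox (1983), Shin and Lee (2016) obtained the same rate for robust losses. Among the conditions that they import from the least squares theory is their assumption (A7),

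$$E\Big(\int_{\mathcal T}fX\Big)^4\le C\Big\{E\Big(\int_{\mathcal T}fX\Big)^2\Big\}^2\quad\text{for all }f\in\mathcal L_2. \tag{3}$$

Later work also restricts the predictor. Kalogridis and Van Aelst (2019b) take it to be bounded. Boente et al. (2020) assume directly that the expected loss grows quadratically. Peng et al. (2024) and Wu et al. (2026) study Huber losses with a diverging threshold under fourth-moment conditions. Conditions that keep the design well spread play a similar role in Chinot et al. (2020) and d'Orsi et al. (2021).

Least squares needs neither (3) nor boundedness: finitely many moments of $\|X\|$ suffice (Proposition 1). One may therefore expect the robust theory to extend in the same way. We show that it does not. Given $q>2$ moments of $\|X\|$, define for $1\le p\le2$

$$\theta_p=\frac{q-2}{q-p},\qquad R_n(p)=n^{-2a\theta_p/(2a\theta_p+1)}. \tag{4}$$

Then $R_n(2)=\tau_n$, and $R_n(p)$ is polynomially larger when $p<2$. In one fixed example we prove two lower bounds, up to logarithms and simultaneously for all $\lambda$.

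- Under Gaussian errors, a bounded, odd, Lipschitz score cannot do better than $R_n(1)$.
- Under Student errors with $\alpha<2$ degrees of freedom, and for $q\ge8$, global minimizers cannot do better than $R_n(1+\alpha/2)$. This holds for every nonrandom sequence of continuous losses that are nondecreasing in the absolute residual and convex near zero.

For $q\ge12a+6$ both exponents are attained. The defect lies in criterion (2), since for $q>4a+2$ another estimator attains $\tau_n$ under any symmetric error law. Han and Wellner (2019) showed that heavy-tailed errors can make least squares slower than a robust fit. Our first bound reverses that order. We know of no earlier lower bound of either kind for (2).

Section 2 gives the example and the estimators, Section 3 states the results, and Section 4 contains the proofs.

## 2 Robust Functional Linear Regression with Unbounded Predictors

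Let the kernel $K$ of $\mathcal H$ be continuous, with eigenfunctions $\varphi_j$ and decreasing eigenvalues $\kappa_j\asymp j^{-2r}$, $r>1/2$. The functions $e_j=\kappa_j^{1/2}\varphi_j$ form an orthonormal basis of $\mathcal H$. Write $\|\cdot\|$ for the $\mathcal L_2$ norm and put $\eta_i=\int x_i(u)K(u,\cdot)\,du$. Then $\|\eta_i\|_{\mathcal H}^2\le\kappa_1\|x_i\|^2$, and $g[i]:=\int x_ig=\langle\eta_i,g\rangle$, where brackets denote the inner product of $\mathcal H$. Define

$$T=E(\eta_1\otimes\eta_1),\quad T_n=\frac1n\sum_i\eta_i\otimes\eta_i,\quad \|g\|_\Gamma^2=\langle g,Tg\rangle,\quad\|g\|_n^2=\langle g,T_ng\rangle.$$

The prediction error of $\beta$ is $\|\beta-\beta_0\|_\Gamma^2$. If $\psi=\rho'$ exists, the stationary points of (2) solve

$$\frac1{n\hat\sigma}\sum_i\psi\left(\frac{y_i-\beta[i]}{\hat\sigma}\right)\eta_i=2\lambda\beta. \tag{5}$$

**The example.** Fix $s>1/2$ and $q>2$, and put $a=r+s$. Let $X=\zeta A_J\varphi_J$, where $\zeta$ is a fair random sign, $J$ is independent of $\zeta$, $P(J=j)=P_j$, and

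$$P_{2j}=\frac{c_0}{j\log^2(j+1)},\quad A_{2j}^2=\frac{j^{-2s}}{P_{2j}},\qquad P_{2l-1}=\frac{c_0}{l^22^{ql}},\quad A_{2l-1}=2^l. \tag{6}$$

Here $c_0<1$ is a normalizing constant. The slope is $\beta_0=\sum_ll^{-1}e_{2l-1}\in\mathcal H$, and $\varepsilon$ is independent of $X$.

The amplitudes $A_{2j}$ are bounded, so $E\|X\|^q<\infty$. The covariance operator has eigenvalues $P_jA_j^2$, and $T$ has eigenvalues $P_jh_j^2$, where $h_j=A_j\kappa_j^{1/2}$. Those of odd index decay geometrically. After sorting, the two sequences are therefore of exact orders $j^{-2s}$ and $j^{-2a}$. Thus assumptions (A1), (A4), (A5) and (A8) of Shin and Lee (2016) hold, while (3) fails.

**Two losses and a two-step estimator.** The upper bounds use $\hat\sigma=1$ and the convex losses with derivatives

$$\psi_1(x)=\tanh(x/2),\qquad \psi_p(x)=\int_0^x(1+u^2)^{p/2-1}e^{-|u|/B}\,du\quad(1<p<2), \tag{7}$$

where $B=\lambda^{-1/(q-p)}$. The first is the logistic loss. Denote the corresponding minimizer of (2) by $\hat\beta_{p,\lambda}$. The two-step estimator is

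$$\check\beta=(T_n+\tau_n)^{-1}T_n\hat\beta_{1,\lambda_1},\qquad\lambda_1=\tau_nn^{-1/(12a+6)}. \tag{8}$$

It applies penalized least squares to the fitted values of an undersmoothed robust fit. Shrinking an M-estimator in this way was proposed by Silvapulle (1991), and used for functional data by Kalogridis and Van Aelst (2019a).

## 3 Asymptotic Properties

The upper bounds use the following conditions.

(C1) The error is symmetric about zero and independent of $X$, and $\beta_0\in\mathcal H$.

(C2) The ordered eigenvalues of $T$ are $O(j^{-2a})$ for some $a>1$.

(C3) $E\|X\|^q<\infty$.

The example satisfies all three whenever its errors are symmetric. We write w.h.p. for "with probability tending to one". Our benchmark follows from a standard ridge regression argument (compare Caponnetto and De Vito, 2007).

**Proposition 1** *Assume (C1)–(C3), $q>4a+2$ and $E\varepsilon^2<\infty$. The minimizer of (2) with $\rho(x)=x^2$, $\hat\sigma=1$ and $\lambda\asymp\tau_n$ has prediction error $O_p(\tau_n)$.*

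The first lower bound covers the Huber, logistic, biweight and Cauchy losses.

**Theorem 1** *In the example, let the errors be $N(0,\sigma^2)$ with $\sigma>0$. Let $\psi\not\equiv0$ be odd, bounded and Lipschitz, and let $\hat\sigma$ converge in probability to some $\sigma_*\in(0,\infty)$. Let $\mathcal E_n$ be the infimum of $\|\beta-\beta_0\|_\Gamma^2$ over all $\lambda>0$ and all solutions $\beta$ of (5).*

*(i) For some $c>0$, w.h.p. $\mathcal E_n\ge cR_n(1)(\log n)^{-2r-4}$.*

*(ii) Let $\chi:[0,\infty)\to[0,\infty)$ be any nondecreasing function. The probabilities $P_{2l-1}$ can be lowered to positive values, with the freed mass placed on $X=0$, so that $E\chi(\|X\|)<\infty$ and $\mathcal E_n/\tau_n\to\infty$ in probability along a subsequence.*

Take $q>4a+2$. Proposition 1 applies to pseudo data, whose errors are bounded. Hence, without (3), the pseudo-data fit can attain $\tau_n$ although no root of (5) does. By part (ii), no tail condition on $\|X\|$ short of boundedness restores the rate.

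**Remark.** The exponent has a simple explanation. Consider curves of size $B$ that occur with probability $B^{-q}$, in a direction of their own. If the loss grows like $|x|^p$, fitting them lowers the average loss by about $B^{p-q}$ and raises the penalty by about $\lambda$. They are therefore ignored once $B^{p-q}<\lambda$, at a prediction cost of $B^{2-q}=\lambda^{\theta_p}$. The fit mistakes its own shrinkage bias for outlying errors. Balancing $\lambda^{\theta_p}$ against the variance $\lambda^{-1/(2a)}/n$ gives (4).

Under Gaussian errors one could return to the square loss. We next show that heavy tails rule out a repair by changing the loss. Let $\mathcal R_n$ be the class of continuous even functions $\rho$ with $\rho(0)=0$ that are nondecreasing on $[0,\infty)$ and convex on $[-n^{-1/4},n^{-1/4}]$. No smoothness, growth condition or global convexity is imposed. A nonrandom scale can be absorbed into $\rho$, so we set $\hat\sigma=1$.

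**Theorem 2** *In the example, let $q\ge8$ and let the errors follow Student's distribution with $\alpha\in(0,2)$ degrees of freedom. There is a $c>0$ such that, for every nonrandom sequence $\rho_n\in\mathcal R_n$, w.h.p. every global minimizer $\beta$ of (2), for every $\lambda>0$, satisfies*

$$\|\beta-\beta_0\|_\Gamma^2\ge cR_n(1+\alpha/2)(\log n)^{-2r-6}.$$

The loss may be designed with knowledge of $\beta_0$ and of the laws of $X$ and $\varepsilon$. Both exponents are exact when $q$ is large enough.

**Theorem 3** *Assume (C1)–(C3) with $q\ge12a+6$, and let $\lambda=n^{-2a/(2a\theta_p+1)}$.*

*(i) For $p=1$, $\|\hat\beta_{1,\lambda}-\beta_0\|_\Gamma^2=O_p\{R_n(1)\}$.*

*(ii) For Student errors with $\alpha\in(0,2)$ degrees of freedom and $p=1+\alpha/2$, $\|\hat\beta_{p,\lambda}-\beta_0\|_\Gamma^2=O_p\{R_n(p)\log n\}$.*

Under Cauchy errors, for instance, the best exponent in the example is attained by a convex loss that grows like $|x|^{3/2}$ over a long range. It still falls short of $\tau_n$, which other procedures attain.

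**Theorem 4** *Assume (C1)–(C3).*

*(i) If $q\ge12a+6$, then $\|\check\beta-\beta_0\|_\Gamma^2=O_p(\tau_n)$.*

*(ii) Let $q>4a+2$. Given $q$, $M>0$ and $x_0>0$ with $P(|\varepsilon|\le x_0)\ge3/4$, one can construct an estimator with prediction error $O_p(\tau_n)$, uniformly over $\|\beta_0\|_{\mathcal H}\le M$.*

*(iii) For the predictor (6), every estimator and every large $n$, some slope of unit $\mathcal H$-norm gives prediction error at least $cn^{-1+2/q}(\log n)^{-2r-2}$ with probability at least $1/3$. Hence (ii) fails for $2<q<4a+2$.*

**Remark.** We do not determine the exact rate of (2) for $4a+2<q<12a+6$, or treat $q=4a+2$ in Theorem 4. Theorem 2 does not cover local minimizers, or a loss or scale chosen from the same sample. The estimator in Theorem 4(ii) is not computationally efficient.

## 4 Proofs

Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on $\rho_n$.

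### 4.1 Proof of Theorem 1

In the example $\eta_i=\zeta_ih_{J_i}e_{J_i}$. Since the loss is even and the errors are symmetric, we rename $\zeta_i\varepsilon_i$ as $\varepsilon_i$. These variables remain i.i.d. and independent of the design. Let $\mathcal I_j=\{i:J_i=j\}$ and $N_j=|\mathcal I_j|$. For $\beta=\sum b_je_j$, put $t_j=h_j(b_j-b_{0j})$, where $b_{0j}$ are the coefficients of $\beta_0$. Then $n$ times (2) equals

$$\sum_j\Big[\sum_{i\in\mathcal I_j}\rho\{(\varepsilon_i-t_j)/\hat\sigma\}+n\lambda b_j^2\Big],\qquad\text{and}\qquad\|\beta-\beta_0\|_\Gamma^2=\sum_jP_jt_j^2. \tag{9}$$

Let $\mathcal J_m=\{2j:m<j\le2m\}$. For $j\in\mathcal J_m$ we have $b_{0j}=0$ and $P_jh_j^2\asymp m^{-2a}$. If $m\to\infty$ and $m\le n^{1-c}$, Chernoff's inequality shows that w.h.p.

$$nP_j/2\le N_j\le2nP_j\quad\text{for all }j\in\mathcal J_m. \tag{10}$$

Also,

$$|b_{2l-1}-1/l|\ge1/(2l)\quad\Longrightarrow\quad\|\beta-\beta_0\|_\Gamma^2\ge cP_{2l-1}4^ll^{-2r-2}. \tag{11}$$

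We claim that if, in addition, $l=l_n$ satisfies $l2^lP_{2l-1}m^{2a}\to0$, then w.h.p.

$$\mathcal E_n\ge c\min\{m/n,\ P_{2l-1}4^ll^{-2r-2}\}. \tag{12}$$

The $j$th coordinate of (5) reads

$$\frac{h_j}{\hat\sigma}\sum_{i\in\mathcal I_j}\psi\{(\varepsilon_i-t_j)/\hat\sigma\}=2n\lambda b_j. \tag{13}$$

*The case $\lambda>m^{-2a}$.* When $\hat\sigma\ge\sigma_*/2$, (13) gives $l|b_{2l-1}|\le Cl2^lm^{2a}N_{2l-1}/n$. The right side does not involve $\lambda$, and its mean tends to zero. So w.h.p. (11) applies to all these solutions.

*The case $\lambda\le m^{-2a}$.* Condition on a design satisfying (10). For $j\in\mathcal J_m$ put $U_j(u)=N_j^{-1/2}\sum_{i\in\mathcal I_j}\psi(\varepsilon_i/u)$. The summands are bounded, centered and nondegenerate. The Paley–Zygmund inequality therefore gives $P\{|U_j(\sigma_*)|\ge2c_1\}\ge2c_1$ for some $c_1>0$.

For $u$ near $\sigma_*$, the derivative $U_j'(u)$ is a normalized sum of centered variables with bounded variance. Integrating it gives

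$$E\sup_{|u-\sigma_*|\le\delta}|U_j(u)-U_j(\sigma_*)|\le C\delta.$$

Choose $\delta$ with $C\delta\le c_1^2$. The events $\{\inf_{|u-\sigma_*|\le\delta}|U_j(u)|\ge c_1\}$ are then independent and have probability at least $c_1$. Hence w.h.p. $|U_j(\hat\sigma)|\ge c_1$ for at least $c_1m/2$ indices. For each of them, (13) and the Lipschitz property give

$$c_1N_j^{1/2}\le C(N_j+n\lambda/h_j^2)|t_j|\le CN_j|t_j|.$$

Thus $P_jt_j^2\ge c/n$, which proves (12).

For (i), take $m=\lceil nR_n(1)\rceil$ and the least $l$ with $2^{(q-1)l}\ge m^{2a}$. Then $l2^lP_{2l-1}m^{2a}\le1/l$ and $2^{-(q-2)l}\asymp m^{-2a\theta_1}\asymp R_n(1)$. Now (12) gives the result.

For (ii), lower $P_{2l-1}$ so that it is also at most $2^{-l}/\{1+\chi(2^l)\}$. Then $E\chi(\|X\|)<\infty$. For each $l$ set

$$m=\lceil(3^lP_{2l-1})^{-1/(2a)}\rceil,\qquad n=\lceil m^{2a+1}/l\rceil.$$

Since $P_{2l-1}\le4^{-l}$, $m$ grows at least geometrically in $l$. Also $l2^lP_{2l-1}m^{2a}\asymp l(2/3)^l\to0$. So (12) applies along these sample sizes and gives $\mathcal E_n\ge clm^{-2a}\ge cl^{1/(2a+1)}\tau_n$. ∎

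### 4.2 Proof of Theorem 2

Put $p=1+\alpha/2$, and let $F$ and $f$ be the Student law and density. We use that $f$ is even and decreasing on $[0,\infty)$, that $f(x)\asymp(1+|x|)^{-1-\alpha}$, and that $\log f$ is Lipschitz. Define

$$O_B(x)=\rho(|x|+B)-\rho\{(|x|-B)_+\}.$$

Then $|\rho(x-t)-\rho(x-t')|\le O_B(x)$ whenever $|t|,|t'|\le B$.

The next lemma shows that a penalty strong enough to suppress the noise limits the growth of the loss. Its proof is a change of measure in the spirit of Le Cam's contiguity arguments.

**Lemma 1** *There are $\delta,C_1>0$, depending only on $\alpha$, with the following property. Let $B\ge1$, $N\ge C_1B^{2+2\alpha}$, $w=N^{-1/2}$ and $\Lambda>0$. Let $\rho$ be continuous, even, nondecreasing on $[0,\infty)$ and convex on $[0,10w]$, with $\rho(0)=0$. Put $Z(t)=\sum_{i\le N}\rho(\varepsilon_i-t)$. Suppose that, with probability at least $1-\delta$,*

$$Z(t)+\Lambda Nt^2\ \text{ has a global minimizer in }[-w,w]. \tag{14}$$

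*Then some Borel set $U$ satisfies $F(U)\le C_1Bw$ and $E[O_B(\varepsilon)1\{\varepsilon\notin U\}]\le C_1\Lambda B^p$.*

*Proof.* Let $\Delta_k=[kw,(k+1)w)$ and $d_k=\rho\{(k+1)w\}-\rho(kw)$. For $v>0$ let $S(v)=\bigcup\{\Delta_{k-2}:k\ge5,\ d_k>v\}$. Put $v_0=96\Lambda$.

*Step 1.* We show that

$$NF\{S(v)\}\le(v_0/v)^2\qquad(0<v\le v_0). \tag{15}$$

Write $S=S(v)$ and $\mu=\{NF(S)\}^{1/2}$. We may assume $\mu\ge1$. Consider two modifications of the sample.

In the first, change the sign of each $\varepsilon_i\in-S$ independently with probability $1/\mu$. The new density is $(1+1/\mu)f$ on $S$, $(1-1/\mu)f$ on $-S$, and $f$ elsewhere. The likelihood ratio of the new sample has second moment $(1+2/N)^N\le e^2$ under $F^N$.

In the second, subtract $4w$ from each original $\varepsilon_i$. Since $\log f$ is Lipschitz, the corresponding second moment is at most $(1+Cw^2)^N\le e^C$.

By the Cauchy–Schwarz inequality, each modified sample violates (14) with probability at most $C\delta^{1/2}$. The number of sign changes is binomial with mean $\mu$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $1/8$. For small $\delta$ there is therefore an outcome with at least $\mu/2$ sign changes at which both modified samples satisfy (14). Fix such an outcome.

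Let $z_i\in S$ be the new values of the changed errors, and put $W(t)=\sum_i\{\rho(z_i-t)-\rho(z_i+t)\}$. Some $t_0\in[-w,w]$ minimizes $Z(t)+W(t)+\Lambda Nt^2$, and some $t_1\in[3w,5w]$ minimizes $Z(t)+\Lambda N(t-4w)^2$. Compare $t_0$ with $t_1$ in both problems and add the inequalities. The function $Z$ cancels, leaving

$$W(t_0)-W(t_1)\le8w\Lambda N(t_1-t_0)\le48\Lambda.$$

Since $z_i\ge3w\ge(t_0+t_1)/2$, we have $\rho(z_i-t_0)\ge\rho(z_i-t_1)$. If $z_i\in\Delta_{k-2}$, then $\rho(z_i+t_1)-\rho(z_i+t_0)\ge d_k>v$. Thus $W(t_0)-W(t_1)\ge\mu v/2$, and (15) follows.

*Step 2.* Call $k\ge5$ *large* if $d_k>v_0$, and *small* otherwise. Since $F(\Delta_k)\le F(\Delta_{k-2})$, (15) gives

$$\sum_{k\text{ large}}F(\Delta_k)\le w^2,\qquad\sum_{k\text{ small}}d_kF(\Delta_k)\le\int_0^{v_0}\min\Big(1,\frac{v_0^2w^2}{v^2}\Big)dv\le2v_0w. \tag{16}$$

Let $k_1=\lceil3B/w\rceil$. If $C_1$ is large, then $k_1\ge10$, and $F(\Delta_k)\ge cwB^{-1-\alpha}>w^2$ for $5\le k<k_1$. None of these $k$ is large. By (15), at most $\min\{3B/w,\ Cv_0^2wB^{1+\alpha}/v^2\}$ of them have $d_k>v$. Integrating over $v$ yields $\rho(k_1w)-\rho(5w)\le C\Lambda B^p$. Convexity gives $\rho(5w)\le\rho(10w)/2\le\rho(k_1w)/2$. Hence $\rho(k_1w)\le C\Lambda B^p$.

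*Step 3.* For $k\ge k_1$ let $\Delta_k^+=\{x:\operatorname{dist}(|x|,\Delta_k)\le B\}$. The density varies by at most a constant factor on this set, so $F(\Delta_k^+)\le C(B/w)F(\Delta_k)$. Moreover,

$$O_B(x)\le\rho(k_1w)+\sum_{k\ge k_1}d_k1\{x\in\Delta_k^+\}.$$

Let $U$ be the union of the $\Delta_k^+$ over large $k$. By (16), $F(U)\le CBw$ and $E[O_B(\varepsilon)1\{\varepsilon\notin U\}]\le C\Lambda B^p+C\Lambda B$. ∎

To prove the theorem, take $m=\lceil nR_n(p)\rceil$ and the least $l$ with $2^{(q-p)l}\ge m^{2a}\log^2n$. Put

$$j_*=2l-1,\qquad B=2^l\max(1,\kappa_1^{1/2})\ge h_{j_*},\qquad\bar w=\max_{j\in\mathcal J_m}(nP_j/2)^{-1/2}.$$

Up to logarithmic factors, $P_{j_*}$ is $B^{-q}$, while $n/m$, $\bar w^{-2}$ and the counts in (10) are all $B^{q-2}$. We have $q-2>2+2\alpha$ and $2a\theta_p>1$. So for large $n$ these counts satisfy $N_j\ge C_1B^{2+2\alpha}$ and $10N_j^{-1/2}\le n^{-1/4}$, as Lemma 1 requires. Furthermore,

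$$nP_{j_*}B\bar w\le m^{1-aq/(q-p)}(\log n)^C\to0. \tag{17}$$

For $\rho=\rho_n$, let $\Omega$ be the minimum of $E[O_B(\varepsilon)1\{\varepsilon\notin U\}]$ over sets with $F(U)\le C_1B\bar w$. It is finite, because $U$ may contain the tails. Since $F$ has no atoms, it is attained by a set $U$ on which $O_B$ is largest. Put $\lambda_*=c_2\Omega m^{-2a}B^{-p}$, with a small constant $c_2$.

*The case $0<\lambda\le\lambda_*$.* Here $\Omega>0$. Condition on a design satisfying (10), and let $j\in\mathcal J_m$. At $\lambda=\lambda_*$, the $j$th term of (9) has the form in (14), with

$$\Lambda=\frac{n\lambda_*}{N_jh_j^2}\le Cc_2\Omega B^{-p}.$$

For small $c_2$, the conclusion of Lemma 1 would contradict the definition of $\Omega$. So with probability greater than $\delta$, all minimizers of this term have $|t_j|>N_j^{-1/2}$.

If $t_*$ is such a minimizer and $t$ is a minimizer at $\lambda<\lambda_*$, comparison gives $(\lambda_*-\lambda)(t^2-t_*^2)\ge0$. The same event thus covers every smaller $\lambda$. These events are independent over $j$, so w.h.p. at least $\delta m/2$ of them occur. The prediction error is then at least $cm/n\ge cR_n(p)$.

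*The case $\lambda>\lambda_*$.* By (17), w.h.p. no $i\in\mathcal I_{j_*}$ has $\varepsilon_i\in U$. By Markov's inequality, w.h.p.

$$\sum_{i\in\mathcal I_{j_*}}O_B(\varepsilon_i)\le nP_{j_*}\Omega\log n.$$

Suppose that a minimizer has $|b_{j_*}-1/l|<1/(2l)$. Compare it in (9) with $b_{j_*}=0$. Both choices have $|t_{j_*}|\le B$, so $n\lambda/(4l^2)\le nP_{j_*}\Omega\log n$. For large $n$ this gives

$$\lambda\le C\Omega m^{-2a}B^{-p}/\log n\le\lambda_*,$$

a contradiction. Hence (11) applies, and the error is at least $c2^{-(q-2)l}l^{-2r-4}\ge cR_n(p)(\log n)^{-2r-6}$. ∎

### 4.3 Proofs of Proposition 1 and Theorem 3

Put $Q=n^{1/q}$. By (C3), w.h.p. $\max_i\|\eta_i\|_{\mathcal H}\le Q$, and we work on this event. By (C2),

$$\operatorname{tr}\{T(T+\nu)^{-1}\}\le C\nu^{-1/(2a)}\qquad(0<\nu\le1). \tag{18}$$

For positive operators, $\asymp$ means comparability up to constants in the order $\preceq$.

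**Lemma 2** *Assume (C1) and (C3). Let $u:\mathbb R\to[0,1]$, $1\le B\le Q$ and $\nu>0$ be nonrandom, possibly depending on $n$, with $n\nu/(Q^2\log n)\to\infty$. Put*

$$\hat T=\frac1n\sum_iu(\varepsilon_i)1\{\|\eta_i\|_{\mathcal H}\le B\}\,\eta_i\otimes\eta_i.$$

*Then $\{Eu(\varepsilon)\}(T-CB^{2-q})\preceq E\hat T\preceq\{Eu(\varepsilon)\}T$, and w.h.p.*

$$\tfrac12(E\hat T+\nu)\preceq\hat T+\nu\preceq\tfrac32(E\hat T+\nu).$$

*In particular, w.h.p. $T_n+\nu\asymp T+\nu$.*

*Proof.* The first assertion follows from $E\|\eta_1\|_{\mathcal H}^21\{\|\eta_1\|_{\mathcal H}>B\}\le CB^{2-q}$.

For the second we use Theorem 7.7.1 of Tropp (2015). It states that if independent centered Hermitian matrices satisfy $Z_i\preceq L$ and $\sum EZ_i^2\preceq\mathsf V$, then for $t\ge\|\mathsf V\|^{1/2}+L/3$,

$$P\Big\{\lambda_{\max}\Big(\sum Z_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}\mathsf V}{\|\mathsf V\|}\exp\Big(\frac{-t^2/2}{\|\mathsf V\|+Lt/3}\Big).$$

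Write $(E\hat T+\nu)^{-1/2}\hat T(E\hat T+\nu)^{-1/2}=n^{-1}\sum z_i\otimes z_i$. Here $\|z_i\|_{\mathcal H}^2\le L:=\max(1,Q^2/\nu)$ and $\Sigma:=Ez_1\otimes z_1\preceq1$. Take $Z_i=\pm(z_i\otimes z_i-\Sigma)$, $t=n/2$ and $\mathsf V=nL(\Sigma+\Pi)$, where $\Pi$ is a rank-one projection. The resulting bound $8(L+1)e^{-cn/L}$ holds for every finite-dimensional compression, hence in the limit, and it tends to zero.

For the last assertion take $u=1$ and $B=Q$, and note that $Q^{2-q}=Q^2/n=o(\nu)$. ∎

*Proof of Proposition 1.* Since $q>4a+2$, Lemma 2 applies with $\nu=\tau_n$. With (18), it gives w.h.p.

$$\|g\|_\Gamma^2\le C\langle g,(T_n+\tau_n)g\rangle\ \text{ for all }g,\qquad\hat d:=\operatorname{tr}\{T_n(T_n+\tau_n)^{-1}\}=O_p(n\tau_n). \tag{19}$$

The estimation error is $(T_n+\lambda)^{-1}(n^{-1}\sum\varepsilon_i\eta_i-\lambda\beta_0)$. In the squared norm on the right of the first inequality in (19), the noise term has conditional mean at most $C\hat d/n$, and the bias term is at most $C\tau_n$. ∎

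The next lemma is a pseudo-data linearization in the manner of Cox (1983). Only the noise is linearized, and the shrinkage bias is handled by monotonicity.

**Lemma 3** *Under the model assumptions of Theorem 3(i) or (ii), let $\tau_n/Q\le\lambda\le\tau_n$. Put $v_n=1$ in the first case and $v_n=\log n$ in the second. Let $\mathcal F$ be generated by the $x_i$ and $|\varepsilon_i|$. Then $\hat\beta_{p,\lambda}-\beta_0=V+D$, where w.h.p.*

$$E(V\otimes V\mid\mathcal F)\preceq Cv_nn^{-1}(T_n+\lambda)^{-1},\qquad\|D\|_\Gamma^2+\|D\|_n^2\le C\lambda^{\theta_p}.$$

*Proof.* Put $k_n=n\tau_n\ge Q^6$, $B=\lambda^{-1/(q-p)}$ and $\omega=B^{2-p}$. Then

$$n\lambda\ge k_n/Q\ge Q^5,\quad1\le\omega\le B\le Q,\quad\lambda^{-1/(2a)}\le k_nQ^{1/2},\quad\lambda\omega=B^{2-q}=\lambda^{\theta_p}. \tag{20}$$

Write $\psi=\psi_p$. By (7), $\psi$ is odd, $0<\psi'\le1$, and $\psi'$ is Lipschitz uniformly in $n$. Also $|\psi|\le CQ$, $E\psi'(\varepsilon)\ge c$ and $E\psi^2(\varepsilon)\le Cv_n$. For $p>1$ the last bound follows from $|\psi(x)|\le C\min(|x|,B)^{\alpha/2}$.

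Fix $x_0$ with $P(|\varepsilon|\le x_0)\ge3/4$, and put $M=\|\beta_0\|_{\mathcal H}+1$. Then

$$\{\psi(x)-\psi(x-d)\}d\ge cd^2/\omega\qquad(|x|\le x_0+1,\ |d|\le MB). \tag{21}$$

Indeed, for $p=1$ the left side is at least $c\min(d^2,|d|)$. For $p>1$ we have $\psi'\ge c/\omega$ between $x-d$ and $x$.

Define

$$G=\frac1n\sum_i\psi'(\varepsilon_i)\eta_i\otimes\eta_i+2\lambda,\quad\Sigma_n=\frac1n\sum_i\psi^2(\varepsilon_i)\eta_i\otimes\eta_i,\quad V=\frac1nG^{-1}\sum_i\psi(\varepsilon_i)\eta_i.$$

Apply Lemma 2 at truncation level $Q$, first with $(u,\nu)=(\psi',\lambda)$ and then with $(u,\nu)=(\psi^2,\lambda)/(CQ^2)$. W.h.p., $G\asymp T+\lambda\asymp T_n+\lambda$ and $\Sigma_n\preceq Cv_nG$.

Given $\mathcal F$, $V$ is a Rademacher sum with covariance $n^{-1}G^{-1}\Sigma_nG^{-1}$. This proves the first assertion. By (18) and Hoeffding's inequality, it also gives

$$\|V\|_n^2+\|V\|_\Gamma^2=O_p\Big(\frac{v_n\lambda^{-1/(2a)}}n\Big),\qquad\max_iV[i]^2=O_p\Big(\frac{v_nQ^2\log n}{n\lambda}\Big)=o_p(1). \tag{22}$$

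Put $\xi_i=\psi(\varepsilon_i-V[i])-\psi(\varepsilon_i)+\psi'(\varepsilon_i)V[i]$ and $\bar\xi^2=n^{-1}\sum\xi_i^2$. Since $|\xi_i|\le CV[i]^2$, (20) and (22) give

$$\omega\bar\xi^2/\lambda=O_p(Q^{11/2}k_n^{-1}\log^3n)=o_p(1). \tag{23}$$

Now let $\hat T$ be the operator of Lemma 2 with $u(x)=1\{|x|\le x_0\}$ and truncation level $B$. Taking $\nu=\lambda\omega=B^{2-q}$ shows that w.h.p.

$$T+T_n\preceq C(\hat T+\lambda\omega). \tag{24}$$

Let $\Phi(g)$ be the gradient of (2) at $\beta_0+g$. The definition of $V$ gives $\Phi(V)=2\lambda\beta_0-n^{-1}\sum\xi_i\eta_i$. Use (21) for the observations that enter $\hat T$, and monotonicity of $\psi$ for the others. W.h.p., for all $\|g\|_{\mathcal H}\le M$,

$$\langle\Phi(V+g),g\rangle\ge\frac c\omega\langle g,\hat Tg\rangle+2\lambda\|g\|_{\mathcal H}(\|g\|_{\mathcal H}-\|\beta_0\|_{\mathcal H})-\bar\xi\|g\|_n.$$

By (23) and (24), the last term is at most $o_p(1)\{\omega^{-1}\langle g,\hat Tg\rangle+\lambda\}$, uniformly in these $g$. So w.h.p. the right side is positive whenever $\|g\|_{\mathcal H}=M$. By convexity, $D=\hat\beta_{p,\lambda}-\beta_0-V$ satisfies $\|D\|_{\mathcal H}<M$. Taking $g=D$ makes the left side zero, so $\langle D,\hat TD\rangle\le C\lambda\omega$. Now (24) and (20) finish the proof. ∎

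*Proof of Theorem 3.* The chosen $\lambda$ equals $R_n(p)^{1/\theta_p}$. Since $\tau_n\ge Q^{2-q}$,

$$\tau_n\ge\lambda\ge\tau_n^{1/\theta_1}=\tau_n^{1+1/(q-2)}\ge\tau_n/Q. \tag{25}$$

By Lemma 3 and (22), the error is $O_p(\lambda^{\theta_p}+v_n\lambda^{-1/(2a)}/n)=O_p\{v_nR_n(p)\}$. ∎

### 4.4 Proof of Theorem 4

(i) We may take $q=12a+6$. Then $\lambda_1=\tau_n/Q$, and $\lambda_1^{\theta_1}\le\tau_n$ by (25). With $V$ and $D$ from Lemma 3,

$$\check\beta-\beta_0=(T_n+\tau_n)^{-1}(-\tau_n\beta_0+T_nD+T_nV).$$

Measure the three terms in the squared norm $\langle g,(T_n+\tau_n)g\rangle$. The first is at most $\tau_n\|\beta_0\|_{\mathcal H}^2$. The second is at most $\|D\|_n^2=O_p(\tau_n)$. W.h.p., the third has conditional mean at most

$$Cn^{-1}\operatorname{tr}\{T_n^2(T_n+\tau_n)^{-1}(T_n+\lambda_1)^{-1}\}\le C\hat d/n.$$

The result follows from (19).

(ii) We first exclude large errors by pairwise tests on nets, a device of Le Cam and Birgé (see Birgé, 2006). Condition on the design.

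The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that, for any seminorm $|\cdot|_*$, the Euclidean unit ball can be covered by $\exp\{C(E|Z|_*)^2/t^2\}$ balls of $|\cdot|_*$-radius $t$, where $Z$ is standard Gaussian. Apply it on the span of the $\eta_i$, with $|g|_*=\max_i|g[i]|$. The vectors $(\beta[i])_{i\le n}$ with $\|\beta\|_{\mathcal H}\le M$ then have a $t/4$-net $\mathcal N_t$ in the maximum norm with

$$\log|\mathcal N_t|\le CM^2Q^2t^{-2}\log n.$$

Consider the levels $t=4x_0,8x_0,16x_0,\dots$ up to $2MQ$. Put $L_t=C_2M^2Q^2t^{-2}\log n$, with $C_2$ a large absolute constant. For $z,z'\in\mathcal N_t$ let $\mathcal D(z,z')=\{i:|z_i-z_i'|>t\}$. Call $z$ *acceptable* if, for every $z'$ with $|\mathcal D(z,z')|\ge L_t$, more than half of the $i\in\mathcal D(z,z')$ have $|y_i-z_i|\le t/2$.

Two acceptable points satisfy $|\mathcal D(z,z')|<L_t$, because otherwise the two majorities would share an index. By Hoeffding's inequality, a fixed net point within $t/4$ of $(\beta_0[i])_i$ is acceptable except with probability $|\mathcal N_t|e^{-L_t/8}\le1/n$.

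Let $\mathcal C$ consist of those $\beta$ with $\|\beta\|_{\mathcal H}\le M$ whose fitted vector is within $t/4$ of an acceptable point at every level. The estimator minimizes the empirical logistic loss over $\mathcal C$, and is zero if $\mathcal C$ is empty.

W.h.p. $\beta_0\in\mathcal C$. In that case, for every $g\in\mathcal C-\beta_0$ and every level $t$, at most $L_t$ indices have $|g[i]|>2t$. Summing over levels gives

$$\sum_ig[i]^21\{|g[i]|>8x_0\}\le CQ^2\log^2n=o(n\tau_n). \tag{26}$$

For the logistic loss, $\bar\rho(x)=E\{\rho(\varepsilon-x)-\rho(\varepsilon)\}$ is nonnegative, and it is at least $cx^2$ for $|x|\le8x_0$. By (26), $n^{-1}\sum\bar\rho(g[i])\ge c(\|g\|_n^2-\tau_n)$ on $\mathcal C-\beta_0$ for large $n$. Put

$$\mathbb Z(g)=\frac1n\sum_i\{\rho(\varepsilon_i-g[i])-\rho(\varepsilon_i)-\bar\rho(g[i])\}.$$

For $u^2\ge8\tau_n$, the set $\{\|g\|_n\le u,\ \|g\|_{\mathcal H}\le2M\}$ lies in the ellipsoid $\langle g,(T_n+\tau_n)g\rangle\le Cu^2$. Since $\rho$ is 1-Lipschitz, symmetrization, the contraction inequality and the Cauchy–Schwarz inequality give $E\sup|\mathbb Z(g)|\le Cu(\hat d/n)^{1/2}$ on this set.

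If the estimation error $g$ satisfies $u/2<\|g\|_n\le u$, comparison with $\beta_0$ forces $|\mathbb Z(g)|\ge cu^2/8$. This has probability at most $C(\hat d/n)^{1/2}/u$. Summing over dyadic $u$ gives $\|g\|_n^2=O_p(\tau_n+\hat d/n)$. The result follows from (19), and none of the constants depends on $\beta_0$.

(iii) Take the least $l$ with $2^{ql}\ge n$, and put $j=2l-1$. Since $nP_j\le l^{-2}$, w.h.p. $N_j=0$. On this event the slopes $e_j$ and $-e_j$ produce identical data. Any estimate has prediction error at least

$$\|e_j\|_\Gamma^2=P_jh_j^2\ge cn^{-1+2/q}(\log n)^{-2r-2}$$

for one of the two. So under one of them this happens with probability at least $1/2-o(1)$. ∎
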